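# SLLPAD: Smoothed Learning of Mutually Exclusive Logic Programs with Annotated Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure of a Logic Program with Annotated Disjunctions (LPAD) is usually learned by enumerating clause bodies or by an incomplete search. This paper considers ground acyclic LPADs in which the bodies for each head are mutually exclusive and exhaustive, and in which the annotations are at least δ and have been slightly perturbed at random. We present the algorithm SLLPAD, which learns such programs from sampled interpretations without a ranking of the atoms. If bodies have at most k atoms, it recovers with high probability an equivalent structure with the same number of parameters. Its running time is a fixed polynomial times $\delta^{-O(k\log 2k)}$, or times $\delta^{-O(k)}$ when every head has more than $\log_2 k$ atoms. If a ranking is given, no bound on the bodies is needed, and for fixed δ the distribution is learned in polynomial time.

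## 1 Introduction

Logic Programs with Annotated Disjunctions [23] describe a probability distribution by rules, each of which makes a random choice in one specific context. A variable can depend on very many others even though every rule is short.

The system LLPAD [18] learns ground LPADs by enumerating clauses and solving a constraint problem. ALLPAD [19] replaces these steps with a beam search and a time-limited optimization. It is proved correct when the optimization reaches cost zero and the language bias allows only acyclic programs, but it is not complete. This leaves a basic question. Can one find the clauses, and the order in which they act, with a guarantee and without examining all $n^{\Theta(k)}$ bodies of length k over n variables?

In the worst case this would require a breakthrough, since the problem contains that of learning sparse parities with noise. We show that it can be done in the smoothed model of [20]. An adversary chooses the clauses and their annotations, and each annotation is then moved by a small random amount. The clauses are not perturbed.

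Our programs are ground and acyclic, the bodies for each head are mutually exclusive and exhaustive, and all annotations are at least δ. Let d be the number of free annotations, q the size of the smallest head, and 1/φ the order of magnitude of the perturbation. Let ε be the error in total variation and β the failure probability. We prove two results.

- **Without a ranking (Theorem 1).** If bodies have at most k atoms, a structure equivalent to the target is recovered in time
$$(d\phi/\varepsilon\beta)^{O(1)}\cdot\delta^{-O(k+k\log k/q)}.$$
For fixed δ this is $k^{O(k)}$ times a fixed polynomial. If $q>\log_2k$, it is polynomial in $\delta^{-k}$, the inverse of the guaranteed probability of a body.
- **With a ranking (Theorem 2).** For fixed δ, programs with bodies of any length are learned in polynomial time, and every returned clause is a clause of the target.

Neither result bounds the number of variables on which a variable depends, or the number that it influences. The bodies need not form a decision tree.

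Two ideas lead to Theorem 1. The first is a beam search whose heuristic is computed by a convex program and whose width is bounded by Bessel's inequality. The second is an exact characterization, by small independence tests, of variables whose clauses can be turned around and placed last.

The paper is organized as follows. Section 2 gives the definitions and Section 3 proves the properties of LPADs that the algorithm uses. Section 4 describes SLLPAD and Section 5 proves it correct. Section 6 treats language biases that provide a ranking. Section 7 discusses related works and Section 8 concludes.

## 2 Preliminaries

### 2.1 LPADs

Let V be a set of n *variables*. Variable v has values $0,\dots,q_v-1$, and $q=\min_v q_v\ge2$. The ground atoms are the expressions $v{=}h$. The negation of a Boolean atom is represented by the value 0.

A *conjunction* T is a set of atoms on distinct variables, and $var(T)$ is the set of these variables. Two conjunctions are *consistent* if they agree on their common variables. An *interpretation* x is a conjunction on all of V, and T is true in x if $T\subseteq x$.

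**Definition 1 (Structure).** A *structure* G assigns a set $\mathcal B_v$ of conjunctions to each variable v, so that:

1. every interpretation x contains exactly one member $B_v(x)$ of $\mathcal B_v$;
2. there is a linear order ≺ on V, called a *ranking*, in which the variables of every $B\in\mathcal B_v$ precede v.

For $B\in\mathcal B_v$, the pair $(v,B)$ stands for the clause
$$(v{=}0:\theta_{v,B,0})\vee\dots\vee(v{=}q_v{-}1:\theta_{v,B,q_v-1})\leftarrow B .$$
Its annotations are positive and sum to one. Those with $h\ne0$ are called *free*, and together they form a vector $\theta\in\mathbb R^d$. The number of clauses lies between n and d.

**Example 1.** For Boolean a, b, c, the five bodies $\{a{=}0,b{=}1\}$, $\{b{=}0,c{=}1\}$, $\{c{=}0,a{=}1\}$, $\{a{=}0,b{=}0,c{=}0\}$ and $\{a{=}1,b{=}1,c{=}1\}$ satisfy condition 1. They do not form a decision tree, since no variable occurs in all of them.

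As in Theorems 4 and 5 of [19], the distribution of the program satisfies
$$\pi(x)=\prod_{v}\theta_{v,B_v(x),x_v},\qquad \theta_{v,B,h}=\pi(v{=}h\mid B).\tag{1}$$
A positive distribution has this form iff the law of each variable, given its predecessors, depends only on the body that is true. Two structures are *equivalent* if they define the same set of distributions as their annotations vary.

Let $\partial_j$ be the derivative with respect to the free annotation $\theta_{v,B,h}$. By (1), $\partial_j\pi(x)$ equals $\pi(x)/\theta_{v,B,h}$ if $x\supseteq B\cup\{v{=}h\}$, equals $-\pi(x)/\theta_{v,B,0}$ if $x\supseteq B\cup\{v{=}0\}$, and is zero otherwise. Hence, for every event A,
$$|\partial_j\pi(A)|\le1,\qquad \sum_x|\partial_j\pi(x)|\le2.\tag{2}$$

### 2.2 Smoothed LPADs

A distribution is *δ-spread* if, in some order of the variables, every value of every variable has probability at least δ given the preceding variables. This holds when all annotations are at least δ. It implies $q_v\le1/\delta$, it is inherited by marginals, and it gives
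$$\delta^{|T|}\le\pi(T)\le(1-\delta)^{|T|}.\tag{3}$$

**Definition 2 (Smoothed LPAD).** Let $\phi\ge1$. A *(δ,φ)-smoothed LPAD* is a structure with a random vector θ such that:

1. θ has a $C^1$ density ρ, with compact support among the positive annotations, and $\int|\partial_j\rho|\le\phi$ for all j;
2. π is δ-spread almost surely.

Our theorems extend to limits of such laws in total variation. In particular they hold, with $\phi=3/\sigma$, when the free annotations are independent and uniform in arbitrary intervals of length σ that keep all annotations at least δ.

We use two elementary facts. Translating θ by a vector t changes its law by at most $\phi\|t\|_1/2$ in total variation. Also, every nonnegative compactly supported $C^1$ function F satisfies
$$\int\sup_{\theta_j}F\;d\theta_{-j}\le\tfrac12\int|\partial_jF|\,d\theta.\tag{4}$$

### 2.3 An Orthonormal System

Let μ be δ-spread and let z be an interpretation, called the *seed*. For a set S of variables, $z_S$ is the restriction of z to S. Let $s_u(x)$ be the probability of $u{=}z_u$ given the values in x of the variables preceding u. Define
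$$\psi_S(x)=\prod_{u\in S}\frac{1[x_u=z_u]-s_u(x)}{\sqrt{s_u(x)(1-s_u(x))}}.$$
This is the Fourier basis induced by a Bayesian network [13].

**Lemma 1.** *The functions $\psi_S$ are orthonormal under μ. Moreover $|\psi_S|\le\delta^{-|S|/2}$, and $\psi_S(x)\ge\delta^{|S|/2}$ whenever $z_S\subseteq x$.*

*Proof.* Given the preceding variables, each factor has mean 0 and variance 1. Integrate $\psi_S\psi_{S'}$ starting from the last variable of $S\cup S'$. The result is 1 if $S=S'$ and 0 otherwise. The two bounds follow from $\delta\le s_u\le1-\delta$. ∎

## 3 Properties of LPADs

### 3.1 Change of Structure

The learner cannot distinguish equivalent structures, so we need smoothness to carry over from one to another.

**Lemma 2.** *Let G and G′ be equivalent structures with bodies of length at most k. They have the same number of free annotations. If G is (δ,φ)-smoothed, then the annotations that give the same distribution in G′ make it (δ,φ′)-smoothed, where $\phi'=7d\phi\delta^{-k-1}$.*

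*Proof.* By (1), the map Φ from the annotations θ′ of G′ to those of G is smooth, and so is its inverse. The dimensions therefore agree, and θ′ has density $\rho'=(\rho\circ\Phi)\,|\det D\Phi|$.

Each $\Phi_j$ has the form $\pi(B\cup\{v{=}h\})/\pi(B)$. By (2) and (3), $|\partial\Phi_j/\partial\theta'_i|\le2\delta^{-k}$ on the support.

The Fisher information matrix I of G has one diagonal block per clause, and
$$\det I=\prod_{(v,B)}\frac{\pi(B)^{q_v-1}}{\prod_h\theta_{v,B,h}}=\prod_{(v,B)}\frac{\pi(B)^{2q_v-1}}{\prod_h\pi(B\cup\{v{=}h\})}.$$
The last expression has at most 5d factors, each at least $\delta^{k+1}$. The same holds for the matrix I′ of G′. Since $(\det D\Phi)^2=\det I'/\det I$, (2) shows that every partial derivative of $\log|\det D\Phi|$ is at most $5d\delta^{-k-1}$ in absolute value. Thus
$$\int|\partial_i\rho'|\le2d\phi\delta^{-k}+5d\delta^{-k-1}\le\phi'.\qquad∎$$

### 3.2 Detecting Dependence

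A *test* is a triple $(a,b,T)$, where a and b are distinct variables outside $var(T)$. Its *value* is
$$\Delta=\max_{g,h}\big|\pi(T,a{=}g,b{=}h)\,\pi(T)-\pi(T,a{=}g)\,\pi(T,b{=}h)\big|.$$
It is zero iff a and b are independent given T.

**Definition 3 (Witness).** A clause $(c,B)$ is a *witness* for $(a,b,T)$ if B is consistent with T, $a,b\in var(B)\cup\{c\}$, and $c\in var(T)\cup\{a,b\}$. Its *weight* is $\pi(T\cup B)$ if $c\in var(T)$, and $\pi(T\cup B\cup\{c{=}1\})$ otherwise.

A test with a witness is unlikely to have a small value, even if it was chosen after looking at data.

**Lemma 3.** *Suppose a procedure reads at most m interpretations from a (δ,φ)-smoothed LPAD and lists at most Q tests with $|T|\le k$. Let $\lambda>0$ and $u=\tau\delta^{-2k-2}\le1/2$. The probability that some listed test has a witness of weight at least λ and value at most τ is at most*
$$8dQ(\phi+2m)\,u/\lambda .$$
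*If only witnesses with head variable v are considered, data on the variables preceding v need not be counted in m.*

*Proof.* Fix a test and a witness $(c,B)$. If T gives c a value $h\neq0$, let $\theta_j=\theta_{c,B,h}$. Otherwise let $\theta_j=\theta_{c,B,1}$.

Choose values $a_1\ne a_0$ of a as follows. If $a\in var(B)$, then $a_1$ is its value in B and $a_0$ is any other value. If $a=c$, then $a_1=1$ and $a_0=0$. Choose $b_1,b_0$ in the same way. Put
$$P_{st}=\pi(T,a{=}a_s,b{=}b_t),\qquad \Lambda=\log\frac{P_{11}P_{00}}{P_{10}P_{01}}.$$

If $c\in var(T)$, only $P_{11}$ depends on $\theta_j$. If $c=a$, then $P_{11}$ increases with $\theta_j$, $P_{01}$ decreases, and the other two are constant. The case $c=b$ is symmetric. In each case Λ is monotone in $\theta_j$, and $|\partial_j\Lambda|\ge|\partial_jP_{11}|$, which is at least the weight.

If $\Delta\le\tau$, then by (3) each $P_{st}\,\pi(T)$ is within a factor $1\pm u$ of $\pi(T,a{=}a_s)\,\pi(T,b{=}b_t)$. Hence $|\Lambda|\le8u$. So, with the other annotations fixed, the bad values of $\theta_j$ in the support have Lebesgue measure at most $16u/\lambda$.

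Now fix the coins of the procedure, and let $F(\theta,\omega)$ be the joint density of the annotations and the data ω. By (2),
$$\sum_\omega\int|\partial_jF|\,d\theta\le\phi+2m.$$
Data whose law does not depend on $\theta_j$ contribute nothing to the right side. For each ω the list is fixed. Apply (4), and sum over ω, the Q tests and the d choices of j. ∎

### 3.3 Removable Variables

Fix an annotated structure G, a ranking, an initial segment U of that ranking, and $v\in U$. In this subsection T is a conjunction on $U\setminus\{v\}$. For $c\in U\cup\{\infty\}$, we write $T_{<c}$ and $x_{<c}$ for the restrictions of T and x to the variables of $U\setminus\{v\}$ that precede c.

A clause is *relevant* to T if its head variable is in U, it mentions v in its head or body, and its body is consistent with T.

**Definition 4 (Tight conjunction, removable variable).** T is *tight* for v if the clauses relevant to T are exactly

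- $(v,T_{<v})$, and
- $(c,\,T_{<c}\cup\{v{=}h\})$, for all $c\in var(T)$ with $c\succ v$ and all values h.

The variable v is *removable* from U if every interpretation contains a tight conjunction.

If T is tight and $T\subseteq x$, then $var(T)$ consists of $var(B_v(x))$ and of those $c\in U$ for which $B_c(x)$ mentions v. So x determines T, and distinct tight conjunctions are inconsistent. A tight T is no longer than the longest body, as one sees from the clause of the last variable of $var(T)\cup\{v\}$.

The algorithm judges each test to be dependent or independent. It *accepts* T for v when the following conditions hold.

- **C1** For every $u\in U\setminus(var(T)\cup\{v\})$, the test $(v,u,T)$ is judged independent.
- **C2** For every $a\in var(T)$ and every $T'\subseteq T$ not mentioning a, the test $(v,a,T')$ is judged dependent.
- **C3** For all distinct $a,b\in var(T)$, every $T'\subseteq T$ mentioning neither, and every h, the test $(a,b,T'\cup\{v{=}h\})$ is judged dependent.

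The judgements are *faithful to G* if tests of value zero are judged independent and tests with a witness in G are judged dependent.

**Lemma 4.** *(a) If the judgements are faithful to G, every accepted T is tight.*

*(b) If v is last in U, then v is removable and its tight conjunctions are its bodies. They are all accepted when the judgements are faithful to G.*

*Proof.* (a) Let T be accepted. We first show that every relevant clause $(c,B)$ has all its variables in $var(T)\cup\{v\}$. Otherwise, take $u=c$ if c is outside this set, and take u to be a variable of B outside it if not. Then $(c,B)$ is a witness for $(v,u,T)$, contrary to C1.

This property implies the following, for every $c\in U\cup\{\infty\}$ with $c\succ v$:
$$\pi(v{=}\cdot\mid x_{<c})\ \text{ is the same for all }x\supseteq T_{<c}.\tag{5}$$
Indeed, this conditional law is proportional to the product of the factors in (1) of the variables before c. If, for some value of v, a factor uses a clause that does not mention v, then it uses that clause for all values of v and cancels. Every other factor uses only relevant clauses, so it is the same function of $x_v$ for all $x\supseteq T_{<c}$.

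Next consider the clauses with head variable v. A relevant one has its body B inside $T_{<v}$, so there is exactly one. If a variable a of $T_{<v}$ were missing from B, then v and a would be independent given B, contrary to C2. Hence $B=T_{<v}$.

Finally, let $c\in var(T)$ with $c\succ v$. Suppose that no clause of c is relevant. Then on $T_{<c}$ the law of c given its predecessors does not involve v. Together with (5), this makes v and c independent given $T_{<c}$, contrary to C2.

So some clause of c is relevant, and its body is true in T extended by some value of v. For each value h, the body of c that is true in an interpretation containing $T\cup\{v{=}h\}$ must then mention v, by mutual exclusion. It therefore has the form $B_h\cup\{v{=}h\}$ with $B_h\subseteq T_{<c}$. If a variable a of $T_{<c}$ were missing from $B_h$, then c and a would be independent given this body, contrary to C3. Hence $B_h=T_{<c}$. By mutual exclusion c has no further relevant clause, so T is tight.

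(b) No body with head variable in U mentions v, which gives the first claim. For a body T of v, the tests in C1 have value zero, and $(v,T)$ is a witness for all the tests in C2 and C3. ∎

A removable variable may occur in the bodies of other clauses. The next lemma shows that these clauses can be turned around at no cost.

**Lemma 5.** *Let v be removable from U. Obtain G′ from G by giving v its tight conjunctions as bodies, and by deleting the atoms of v from the bodies of the other variables of U, merging duplicates. Then G′ is a structure equivalent to G. It is ranked by moving v to the end of U, and its longest body is no longer than that of G.*

*Proof.* Suppose a body of $c\in U$ mentions v. It is relevant to some tight T, so it equals $T_{<c}\cup\{v{=}h\}$, and the bodies obtained by changing h are all present. They merge into $T_{<c}$. Hence G′ is a structure, with the stated ranking and lengths. The variables before v and those outside U keep their clauses and their sets of predecessors, so we need not consider them.

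*From G to G′.* Let π have structure G. Tight conjunctions satisfy (5), by the argument in Lemma 4. The case $c=\infty$ is the condition that G′ imposes on v. An unmerged body of c still determines the law of c. On a merged body $T_{<c}$,
$$\pi(x_c\mid x_{<c})=\sum_h\pi(v{=}h\mid x_{<c})\;\theta_{c,\,T_{<c}\cup\{v=h\},\,x_c},$$
which depends only on $x_c$ by (5). So π has structure G′.

*From G′ to G.* Let π have structure G′. We prove (5) for all tight T by downward induction on c. It holds for $c=\infty$. Let $c^+$ be the successor of c in $U\cup\{\infty\}$.

If $c\notin var(T)$, then $T_{<c^+}=T_{<c}$. Averaging over $x_c$ gives (5), with the same conditional law as for $c^+$.

If $c\in var(T)$, then $T_{<c}$ is a body of c in G′, so it determines the law of c given $x_{<c}$. For a value g, let $\tilde T$ be a tight conjunction consistent with $T_{<c}\cup\{c{=}g\}$. The clause $(c,T_{<c}\cup\{v{=}0\})$ of G is relevant to $\tilde T$, and therefore $\tilde T_{<c^+}=T_{<c}\cup\{c{=}g\}$. By induction, on $T_{<c}$ the law $\pi(v{=}\cdot\mid x_{<c^+})$ depends only on $x_c$. Averaging again gives (5).

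Every body of v in G is $T_{<v}$ for a tight T. So (5), applied to the successor of v, is the condition that G imposes on v. For $c\succ v$ in U, Bayes' theorem gives
$$\pi(x_c\mid x_{<c},x_v)=\pi(x_c\mid x_{<c})\,\frac{\pi(x_v\mid x_{<c^+})}{\pi(x_v\mid x_{<c})}.$$
Let $T\subseteq x$ be tight. If $c\notin var(T)$, the ratio is 1 and c has the same true body in both structures. If $c\in var(T)$, the right side depends only on $x_c$ and $T_{<c}\cup\{v{=}x_v\}$, which is the true body in G. So π has structure G. ∎

## 4 Learning LPADs

We use the form of the problem in [19] in which the input is a multiset of interpretations.

**Given:**

- independent interpretations drawn from an unknown (δ,φ)-smoothed LPAD whose annotations are at least δ;
- δ, φ, a bound d on the number of free annotations, a bound $k\ge1$ on the length of bodies, and $\varepsilon,\beta\in(0,1)$.

**Find:** an LPAD whose distribution is within total variation distance ε of π.

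The learner may fail with probability β, taken over the annotations, the examples and its own coins. Running times count examples read, arithmetic operations, and draws of a normal variable.

### 4.1 SLLPAD

SLLPAD keeps a set U, initially V, and repeats three phases until U is empty.

The first phase runs SearchBodies(U,v) for every $v\in U$, obtaining candidate bodies for v.

The second phase checks C1–C3 for all candidates. Using fresh examples, it estimates the value of each test to within τ/3, and judges the test dependent if the estimate exceeds τ/2. The threshold τ is fixed in the proof of Theorem 1.

The third phase takes the first v, in a fixed enumeration of V, whose accepted candidates satisfy
$$\sum_{T}\ \prod_{u\in var(T)}1/q_u=1.\tag{6}$$
It records these candidates as the bodies of v and deletes v from U. If there is no such v, it fails.

When U is empty, a fourth phase annotates the recorded clauses with conditional frequencies in fresh examples.

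### 4.2 The Search for Bodies

If the functions $\psi_S$ were known, they would provide a good heuristic. Few of them can correlate with a head atom, and those indexed by parts of a body do correlate with it, because of the perturbation. However, they depend on the unknown program. SearchBodies therefore computes, on the sample alone, a matrix R with their two useful properties: bounded norm and a fixed sign.

This creates a difficulty. The matrix depends on the current beam, and the beam depends on the annotations, so R could cancel exactly the correlation that we want to see. Three devices prevent this. Candidates double in length at each level, so there are few levels. Successive levels use different head atoms. Finally, noise is added to the heuristic and is reduced before a head atom is used again.

Let $\alpha\in(0,1/2)$, let φ′ be as in Lemma 2, and let $c_0$ be a large absolute constant. Set
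$$N=\max\{d,\phi',\delta^{-k},1/\alpha\},\qquad \ell=\lceil\log_2k\rceil,\qquad r=\lceil\ell/(q-1)\rceil,$$
$$\kappa=c_0\log_2N,\qquad K=24k\kappa\,\delta^{-3k/2},\qquad \eta=\frac{\alpha}{d\phi'},\qquad W=\ell+\lceil2\log_2(1/\alpha)\rceil,$$
$$\nu_*=\eta\,2^{-W}K^{-r},\qquad M=\max\{n,16\nu_*^{-4}\},\qquad m=\big\lceil(2kM\delta^{-k}/\alpha\nu_*)^2\big\rceil .$$

**Fig. 1.** Function SearchBodies

```
function SearchBodies(U, v)
  output the empty conjunction
  repeat ⌈δ^(-k) ln(1/α)⌉ times
    choose a uniformly random seed z
    Grow(0, {{u} : u ∈ U \ {v}}, η, W)

procedure Grow(t, C, ν, e)
  if t = ℓ then output z_S for all S ∈ C with |S| ≤ k, and return
  h := 1 + (t mod (q-1))
  if h = 1 then ν := ν/K
  draw fresh examples x^1, ..., x^m
  from their restrictions to U \ {v}, find a |C| × m matrix R with
      ||R|| ≤ 2√m,  and  R[S,j] ≥ δ^(k/2) whenever z_S ⊆ x^j
  if none is found then return
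  w := R y / m, where y[j] = 1 if x^j contains v=h and 0 otherwise
  for i := 0 to e
    ν' := ν / 2^i
    draw a fresh standard normal vector g
    Beam := {S ∈ C : |w[S] + ν' g[S]| ≥ κ ν'}
    if |Beam| ≤ 4/ν'^2 then
      Grow(t+1, {S ∪ S' : S, S' ∈ Beam}, ν', e-i)
```

Here $\|R\|$ is the spectral norm. To find R, we minimize this convex function over the box given by the entry constraints and $|R_{S,j}|\le2\sqrt m$. Projected subgradient descent reaches additive accuracy $\sqrt m/2$ in polynomial time. So a matrix is found whenever one of norm at most $\sqrt{2m}$ satisfies the entry constraints.

## 5 Correctness

**Lemma 6.** *SearchBodies always runs in time $N^{O(1)}\delta^{-O(kr)}$. Suppose the examples come from a (δ,φ′)-smoothed LPAD with bodies of length at most k, that U is an initial segment of a ranking, and that v is last in U. Then each fixed body B of v is output with probability at least $1-7\alpha$.*

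*Proof.* Every noise level is at least $\nu_*$, so $|C|\le M$ in every call. Each seed leads to at most $2^{W+\ell+1}$ calls. Since $k\le\log_2N$, we have $(24k\kappa)^r\le(24k\kappa)^\ell=N^{O(1)}$. Thus $1/\nu_*\le N^{O(1)}\delta^{-O(kr)}$, and the time bound follows.

Assume that B is not empty. A seed contains B with probability at least $\delta^k$, so some seed z does, except with probability α. We follow the calls for the first such seed.

*The guided path.* Order $var(B)$ arbitrarily and cut it into consecutive pieces of length $2^t$, the last possibly shorter. Call these the *t-pieces*. Each (t+1)-piece is a union of at most two t-pieces, and the only ℓ-piece is $var(B)$.

At level t, let $e_t$ be the first i for which the beam contains all t-pieces, and follow the corresponding call. The path has an *accident* if no matrix is found, if fewer than $m\delta^k/2$ examples contain B, or if the chosen beam is too large. It *overflows* if $\sum_te_t$ exceeds W before any accident. If neither happens, B is output.

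*Accidents.* The marginal on $U\setminus\{v\}$ is δ-spread, and the sets in C have size at most k. By Lemma 1, the matrix $\Psi_{S,j}=\psi_S(x^j)$ satisfies the entry constraints, and
$$\mathbb E\,\|\Psi\Psi^{\top}/m-I\|_F^2\le M^2\delta^{-2k}/m .$$
So $\|\Psi\|\le\sqrt{2m}$ except with probability $M^2\delta^{-2k}/m$. By Chebyshev's inequality, too few examples contain B with probability at most $4\delta^{-k}/m$. Summed over the ℓ levels, each of these two probabilities is at most α.

We have $\|w\|\le2$, so at most $4/\nu'^2$ entries of w reach ν′ in absolute value. A larger beam therefore requires some $|g_S|>\kappa-1$. The path uses at most $(W+\ell)M$ normal variables, and $\log M=O(\log^2N+\log N\log\kappa)$. For large $c_0$ this event has probability at most α.

*An ideal experiment.* To bound the probability of overflow we make two changes.

First, replace w by its expectation $\bar w$ given the restricted examples. Given these examples the entries of y are independent, so
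$$\mathbb E\|w-\bar w\|^2\le\|R\|_F^2/4m^2\le M/m .$$
The noise levels in one call decrease geometrically and are at least $\nu_*$. So the law of that call's noisy vectors changes by at most $\|w-\bar w\|/\nu_*$ in total variation. Over the whole path the change is at most $\ell\sqrt{M/m}/\nu_*\le\alpha$.

Write $p_h=\theta_{v,B,h}$ for $1\le h<q$. In a call that uses the atom $v{=}h$,
$$\bar w=b+p_h\,a,\qquad a=R\,1_B/m,$$
where $1_B$ indicates the examples containing B. The vector b depends on R, the restricted examples and the annotations of the other bodies of v. Since v is last in U, the law of the restricted examples does not involve the $p_h$. The experiment therefore makes sense for all real values of the $p_h$.

Second, add independent $N(0,\eta^2)$ variables to the $p_h$. This changes their joint law with the other annotations by at most $\phi'\eta d=\alpha$. Now condition on the original θ, so that the $p_h$ are independent normal variables of variance $\eta^2$. Let the loop over i run without limit, and put $e_t=0$ from the first level at which the path cannot continue because of an accident.

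*The ideal experiment rarely overflows.* Consider level t, with head atom h and initial noise level ν. Condition on the earlier observations along the path and on all restricted examples drawn so far. Each earlier observation is a known affine function of a single $p_{h'}$, plus independent normal noise. So the $p_{h'}$ are still independent and normal.

The earlier observations of $p_h$ had slopes with $\|a\|\le2$. Their noise levels decreased by a factor of at least two each time. They were all at least Kν, because ν has since been divided by K. We also have $\eta\ge K\nu$. Hence the conditional precision of $p_h$ is at most
$$\frac1{\eta^2}+\frac43\cdot\frac4{(K\nu)^2}\le\frac9{(K\nu)^2}.$$

Let S be a t-piece. Every example containing B contains $z_S$, so the entry constraints give $a_S\ge\delta^{3k/2}/2$. The noisy value of $\bar w_S$ is therefore conditionally normal, with standard deviation at least $K\nu\delta^{3k/2}/6=4k\kappa\nu$. Its absolute value is below $\kappa\nu2^{-i}$ with probability at most $2^{-i}/4k$. There are at most k pieces, so
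$$\Pr(e_t>i\mid\text{past})\le2^{-i-2},\qquad\text{and hence}\qquad \mathbb E\big[(3/2)^{e_t}\mid\text{past}\big]\le3/2 .$$
By Markov's inequality, overflow has probability at most $(3/2)^{\ell-W}\le\alpha$.

The seed, the three kinds of accident, the two changes and the overflow contribute at most α each. ∎

**Theorem 1 (Correctness and completeness of SLLPAD).** *Let the target be a (δ,φ)-smoothed LPAD with annotations at least δ, at most d free annotations, bodies of length at most k, and heads of at least q atoms. Without being given a ranking, SLLPAD runs in time*
$$(d\phi/\varepsilon\beta)^{O(1)}\cdot\delta^{-O(k+k\log k/q)} .$$
*With probability at least $1-\beta$, it returns an LPAD such that:*

1. *its structure is equivalent to that of the target, has the same number of free annotations, and has bodies of length at most k;*
2. *its distribution is within total variation distance ε of π.*

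*Proof.* We first define a sequence of structures that does not depend on the annotations. Let $G_1$ be the target structure with a fixed ranking, and let $U_1=V$. Let $v_i$ be the first variable, in the fixed enumeration, that is removable from $U_i$ in $G_i$. It exists by Lemma 4(b). Obtain $G_{i+1}$ and its ranking from Lemma 5, and put $U_{i+1}=U_i\setminus\{v_i\}$.

Every $G_i$ is equivalent to $G_1$ and has bodies of length at most k. By Lemma 2, applied directly to $G_1$ and $G_i$, it is (δ,φ′)-smoothed. The loss of smoothness thus does not accumulate.

For each i, consider one execution of the first three phases on the fixed set $U_i$, with $\alpha=\beta/28d$.

In $G_{i+1}$ the variable $v_i$ is last in $U_i$. By Lemma 6 all its bodies are among its candidates. There are at most d such bodies over all i, so this fails with total probability at most β/4.

Let $m'$ bound the number of examples read in a first phase, and let Q bound the number of tests in a second phase. Each candidate gives rise to at most $n+k2^k+k^22^k/\delta$ tests. So both $m'$ and Q are within the claimed time bound, and neither depends on τ.

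By (3), every witness for these tests has weight at least $\lambda=\delta^{2k+1}$. Choose
$$\tau=\frac{\beta\,\lambda\,\delta^{2k+2}}{64\,n\,d\,Q\,(\phi'+2m')}.$$
Apply Lemma 3 to $G_i$ and $G_{i+1}$, for each i. Except with total probability β/4, every test with a witness in either structure has value greater than τ. By Hoeffding's inequality, $O(\tau^{-2}\log(nQ/\delta\beta))$ examples per phase make all the estimates accurate, except with probability β/4. The judgements of execution i are then faithful to both $G_i$ and $G_{i+1}$.

By Lemma 4(a), all accepted candidates are tight in $G_i$, so those for one variable are pairwise inconsistent. Thus (6) says that they cover all interpretations, and only a removable variable can satisfy it. By Lemma 4(b) applied to $G_{i+1}$, the variable $v_i$ satisfies (6), and its accepted candidates are its bodies in $G_{i+1}$. Execution i therefore selects $v_i$.

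By induction, the actual run passes through $U_1,\dots,U_n$. The clauses of $v_i$ do not change after step i, so the recorded structure is $G_{n+1}$. This proves the first claim.

Every recorded body has probability at least $\delta^k$. So polynomially many examples in $d,\delta^{-k},1/\varepsilon,1/\beta$ estimate all free annotations to within ε/d, except with probability β/4. Coupling the choices clause by clause bounds the total variation distance by the sum of these errors. ∎

## 6 Language Biases

In the experiments of [19], the language bias allows a clause for one position of a sequence to mention only earlier positions. It thus supplies a ranking. In this case the functions $\psi_S$ can be computed from the clauses already learned, and the bound on the length of bodies can be dropped.

**Theorem 2.** *Let the target be a (δ,φ)-smoothed LPAD with annotations at least δ, at most d free annotations, and bodies of any length. Given a ranking, there is an algorithm that runs in time*
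$$(\phi/\beta)^{O(1)}\,(2d/\varepsilon)^{O(\delta^{-1}\log(1/\delta))}$$
*and, with probability at least $1-\beta$, returns a subset of the clauses of the target, with estimated annotations, whose distribution is within total variation distance ε of π.*

In the returned program, a variable none of whose bodies is true has no true atom.

*Proof.* Put $\gamma=\varepsilon/2d$ and $k=\lceil\delta^{-1}\ln(1/\gamma)\rceil$. By (3), a body longer than k has probability less than γ. Below, "polynomial" means polynomial in $d,\phi,\delta^{-k},1/\varepsilon,1/\beta$.

We process the variables in order. The step for v uses fresh examples, restricted to $U=\{u:u\preceq v\}$. Suppose that for every $u\prec v$ we have found a set $\mathcal F_u\subseteq\mathcal B_u$ of bodies of length at most k. Let $\Gamma_v$ be the event that $B_u(x)\in\mathcal F_u$ for all $u\prec v$. The learner can recognize this event. We show how to obtain $\mathcal F_v\subseteq\mathcal B_v$ containing every body B with $\pi(B\cap\Gamma_v)\ge\gamma$.

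*Finding candidates.* Define a distribution μ on the predecessors of v. A variable u follows the target clause when a member of $\mathcal F_u$ is true, and is uniform otherwise. Then μ is δ-spread, and it coincides with π on $\Gamma_v$. For a seed z, let $\psi_S$ be the system of μ, and put
$$w_S=\mathbb E_\pi\big[1[x_v=1]\,1_{\Gamma_v}\,\psi_S\big]=\mathbb E_\mu\big[\theta_{v,B_v(x),1}\,1_{\Gamma_v}\,\psi_S\big].$$
By Lemma 1 and Bessel's inequality, $\sum_Sw_S^2\le1$.

For $|S|\le k$, the function $\psi_S$ is bounded by $\delta^{-k/2}$ and is $\delta^{-O(k)}$-Lipschitz in the annotations of the clauses already found. Their bodies have probability at least $\delta^k$. So $w_S$ can be estimated to any inverse polynomial accuracy in polynomial time. The accuracy available at this step does not depend on the accuracy used at earlier steps.

Starting from the empty set, add one variable at a time, up to size k. Keep a nonempty set if an estimate of $w_S$, accurate to ξ/4, has absolute value at least ξ/2. At most $16/\xi^2$ sets are kept, and we abort if there are more. Repeat this for $\lceil\delta^{-k}\ln(8d/\beta)\rceil$ uniform seeds. The candidates are the conjunctions $z_S$ so obtained, together with the empty one.

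Let B be a body with $\pi(B\cap\Gamma_v)\ge\gamma$. Except with probability β/8d some seed contains B, and we take the first. For $S\subseteq var(B)$, the number $w_S$ is affine in $\theta_{v,B,1}$. By Lemma 1 its slope is
$$\mathbb E_\pi[1_B1_{\Gamma_v}\psi_S]\ge\gamma\delta^{k/2}.$$
The earlier steps saw only variables preceding v, so the law of their results does not depend on $\theta_{v,B,1}$. By (4), the probability that B has the stated mass and $|w_S|<\xi$ is at most $\phi\xi/(\gamma\delta^{k/2})$.

Take $\xi=\beta\gamma\delta^{k/2}/(8dk\phi)$, and use a union bound over all bodies and over one chain of subsets leading to each. Except with total probability β/4, and provided the estimates are accurate, every such B becomes a candidate.

*Selecting the bodies.* Let $\mathcal F_v$ consist of the candidates accepted under C1–C3. Use Lemma 3 with $\lambda=\delta^{k+1}/d$, considering only witnesses with head variable v. The examples of earlier steps are then not counted in m. So an inverse polynomial τ, the same at every step, ensures that all tests with such a witness of weight at least λ are judged dependent, except with total probability β/4. There are three cases for a candidate T.

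- T is a body of v. It is accepted as in Lemma 4(b), since the witnesses have weight at least $\delta^{k+1}$.
- T properly contains a body B. Then C2 fails with $T'=B$.
- T contains no body. Some body B consistent with T has $\pi(T\cup B)\ge\delta^k/d$, and it mentions a variable $u\notin var(T)$. Then $(v,B)$ is a witness of weight at least λ for $(v,u,T)$, so C1 fails.

Thus $\mathcal F_v$ is as required. Polynomially many examples make all the estimates accurate except with probability β/2.

*The error.* Suppose the true body of some variable was not found, and consider the first such variable v. The interpretation then lies in $B\cap\Gamma_v$ for a body $B\notin\mathcal F_v$. These events have total probability at most $d\gamma=\varepsilon/2$. On all other interpretations the clauses found, with their true annotations, give the same probability as the target. Estimating the annotations adds at most ε/2. ∎

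## 7 Related Works

LLPAD [18] and ALLPAD [19] introduced the learning problem and the use of mutually exclusive bodies. Later systems search over the Bayesian networks that correspond to ground programs [16], or over clauses [1]. They handle larger classes of programs, but we know of no guarantee that they find the target efficiently.

The programs considered here are Bayesian networks with context-specific independence [5], for which greedy search with tree-shaped tables goes back to [10]. A variable with bodies of length k can have $2^k-1$ parents, and almost all entries of its full table are then tied to one another. Methods that enumerate conditioning sets, such as the PC algorithm [21], are exponential in the number of parents. Results that assume independently chosen table entries do not apply. For networks with few parameters, [2] gives a learner with polynomial sample size and exponential time. Efficient learners are known for trees, and for polytrees and chordal graphs of bounded in-degree with a known skeleton; see [3].

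Some assumption on the annotations appears to be necessary. A noisy parity of k uniform Boolean variables is an LPAD with $2^k+n-1$ clauses and a known ranking. Learning it takes $n^{\Omega(k)}$ time with statistical queries [4], and the known algorithms also have an exponent linear in k [22].

The closest positive results are supervised. Kalai and Teng [15], and Kalai, Samorodnitsky and Teng [14], learn decision trees under smoothed product distributions. The greedy growth of Fourier coefficients in Section 6 is their idea. Chandrasekaran and Klivans [6] learn juntas of logarithmic size under Markov random fields of logarithmic degree with smoothed external fields. Heidari and Khardon [13] use the basis of Lemma 1 together with membership queries. In Theorem 1 there are no queries and no designated target variable, and the inputs of each clause follow an unknown dependent distribution of unbounded degree.

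Several other ingredients have precedents. Lemma 5 is a context-specific form of covered edge reversal [7], related to the swap operator on staged trees [11]. Deleting one last variable at a time follows Dor and Tarsi [8]. Jacobians between equivalent networks appear in [12]. Adding noise to limit what an adaptive procedure can overfit is the method of [9], and restricting the search to the atoms of a seed is familiar from Progol [17].

## 8 Conclusion and Future Works

We have shown that smoothed ground acyclic LPADs, with mutually exclusive and exhaustive bodies and annotations at least δ, can be learned without enumerating bodies and without solving an NP-hard selection problem. For fixed δ, the problem without a ranking is fixed-parameter tractable in the length of the bodies. With a ranking it is solvable in polynomial time for bodies of any length.

The results are theoretical. The exponents are large and the algorithms have not been implemented. Definite clauses, zero annotations and overlapping bodies are not covered. Two questions remain open when no ranking is given: whether the factor log k can be removed for heads with two atoms, and whether the bound on the length of the bodies can be dropped.
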